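# Multiplicative Relaxations of Vertex Packing

Claude

*Autonomous unpublished manuscript*

For every fixed $r\ge 2$ we construct a polynomially computable upper bound for the weighted independence number that commutes with substitution and is multiplicative under the lexicographic and disjunctive products. It is at least as strong as Lovász's bound $\vartheta$, and it is exact for graphs with independence number less than $r$. The antiblockers of the associated convex bodies give infinitely many polynomially computable points in the asymptotic spectrum of graphs. The $r$th point equals the fractional clique cover number on all $K_r$-free graphs. These points lie above $\vartheta$, so they give no better bound on Shannon capacity. As an application, the third bound is exact for all graphs built from $h$-perfect graphs by substitution.

## 1. Vertex Packing and Graph Products

All graphs are finite and simple, and all weightings of nodes are non-negative. We write $\alpha(G;w)$ for the maximum weight of an independent set, and $\mathrm{VP}(G)$ for the convex hull of the incidence vectors of independent sets. The solution set of the non-negativity and clique constraints is $\mathrm{FVP}(G)$. The maximum of $\sum x_i$ over $\mathrm{FVP}(G)$ is the *fractional clique cover number* $\alpha^*(G)$. A weighting that is not displayed is the all-one vector $\mathbf 1$.

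Call a compact convex set $P\subseteq\mathbb R^V_+$ a *corner* if it has interior points and $0\le x'\le x\in P$ implies $x'\in P$. Its *antiblocker* is
$$\mathrm{AB}(P):=\{w\ge0:\ w^Tx\le1\text{ for all }x\in P\}.$$
This is again a corner, and $\mathrm{AB}(\mathrm{AB}(P))=P$. In particular, a corner is determined by the maxima of non-negative linear functions over it. We have $\mathrm{FVP}(G)=\mathrm{AB}(\mathrm{VP}(\bar G))$.

Grötschel, Lovász, and Schrijver [10] introduced a corner $\mathrm{TH}(G)$ with
$$\mathrm{VP}(G)\subseteq \mathrm{TH}(G)\subseteq \mathrm{FVP}(G),\qquad \mathrm{AB}(\mathrm{TH}(G))=\mathrm{TH}(\bar G).$$
The three sets coincide for perfect graphs. The maximum $\vartheta(G;w)$ of $w^Tx$ over $\mathrm{TH}(G)$ is the weighted form of the bound of Lovász [17], and it can be approximated in polynomial time.

Much of the usefulness of $\vartheta$ comes from its behavior under graph operations. Given $G=(V,E)$ and graphs $H_i$ $(i\in V)$, the *substitution* $G[H_i:i\in V]$ consists of disjoint copies of the $H_i$, with $H_i$ and $H_{i'}$ completely joined whenever $ii'\in E$. If all $H_i$ equal $H$, this is the *lexicographic product* $G[H]$. In the *disjunctive product* $G*H$, two pairs of nodes are adjacent if they are adjacent in at least one coordinate. The *strong product* $G\boxtimes H$ is the complement of $\bar G*\bar H$. The function $f=\alpha$ satisfies
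$$f(G[H_i:i\in V];w)=f(G;t),\qquad\text{where } t_i=f(H_i;w|_{H_i}),\tag{1.1}$$
$$f(G*H;w\otimes w')=f(G;w)\,f(H;w').\tag{1.2}$$
For such rules for $\alpha$ and $\vartheta$, see [4, 5, 7, 13].

Several hierarchies of relaxations improve on $\mathrm{TH}(G)$ and converge to $\mathrm{VP}(G)$, notably those of Lovász and Schrijver [18] and Lasserre [14]. De Klerk and Pasechnik [6] give a related hierarchy of bounds on $\alpha(G)$. We know of no product theorem for the higher levels of any of them. The closest result we know is that the refinement $\vartheta'$ of Schrijver [24] is multiplicative under the disjunctive product [5]. Our first theorem shows that convergence is compatible with both rules.

**(1.3) THEOREM.** *For every integer $r\ge2$ and every graph $G$ there is a corner $\mathrm{MVP}_r(G)$ with the following properties. Write $\mu_r(G;w)$ for the maximum of $w^Tx$ over it.*

(a) $\mathrm{TH}(G)\supseteq \mathrm{MVP}_2(G)\supseteq \mathrm{MVP}_3(G)\supseteq\cdots\supseteq\mathrm{VP}(G)$.

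(b) *The function $\mu_r$ satisfies* (1.1) *and* (1.2).

(c) $\mathrm{MVP}_r(G)=\mathrm{VP}(G)$ *if* $\alpha(G)<r$.

(d) *For fixed $r$, the weak optimization problems for $\mathrm{MVP}_r(G)$ and for its antiblocker can be solved in polynomial time.*

The idea is visible in the pentagon. Attach a variable $y_i$ to each node, and set products of adjacent variables equal to zero. If $j,k$ denote the two non-neighbors of $i$, then
$$4\sum_i y_i^3-\Big(\sum_i y_i\Big)^3=3\sum_i y_i(y_i-y_j-y_k)^2 .$$
Taking an incidence vector for $y$ gives $\alpha\le2$. The identity does not use the equations $y_i^2=y_i$. So it remains true when each $y_i$ is replaced by a sum of variables, and it can be applied again inside each sum. Accordingly, we drop these equations from the moment relaxation and keep only one inequality for each node, comparing its first and $r$th moments.

Passing to antiblockers turns the disjunctive product into the strong product. The *asymptotic spectrum of graphs* is the set of non-negative graph parameters $\varphi$ with
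$$\varphi(K_1)=1,\qquad \varphi(G+H)=\varphi(G)+\varphi(H),\qquad \varphi(G\boxtimes H)=\varphi(G)\varphi(H),\tag{1.4}$$
$$\varphi(G)\le\varphi(H)\quad\text{whenever there is a homomorphism }\bar G\to\bar H.\tag{1.5}$$
Here $+$ denotes disjoint union. Zuiddam [27] proved that the pointwise minimum of the spectrum is the Shannon capacity, and that its pointwise maximum is $\alpha^*$.

The classical points are $\vartheta$, $\alpha^*$, the fractional Haemers bounds [2], and the projective rank of the complement. Vrana [26] showed how to interpolate between points. Mghirbi and Douglas [20] recently found a continuum of points that are monotone even under entanglement assistance. Of the classical points, only $\vartheta$ is known to be polynomially computable, and $\alpha^*$ is $\mathcal{NP}$-hard [9, 19]. Our second theorem shows that $\alpha^*$ is nevertheless a limit of polynomially computable points.

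**(1.6) THEOREM.** *There are points $\vartheta\le\eta_2\le\eta_3\le\cdots\le\alpha^*$ of the asymptotic spectrum of graphs with the following properties.*

(a) $\eta_r(G)=\alpha^*(G)$ *for every $K_r$-free graph $G$.*

(b) *For fixed $r$, the value $\eta_r(G)$ can be computed within $\varepsilon$ in time polynomial in the size of $G$ and $\log(1/\varepsilon)$.*

(c) $\eta_r\ne\eta_{6r+1}$ *for every $r$, so infinitely many of these points are distinct.*

The function $\mu_2$ is Schrijver's $\vartheta'$, and $\eta_2$ is its antiblocking counterpart, the bound of Szegedy [25]; see [3]. The new cases are $r\ge3$.

Several ingredients are borrowed. The positivity conditions we impose are dual to the cones of Peña, Vera, and Zuluaga [22]. Hölder's inequality and reweighting for such functionals are standard (see [1]). The formula in Theorem (2.5) is an $r$th-power relative of the program of Motzkin and Straus [21]. Induction by deleting a node with its neighbors goes back to [18]. For the hierarchy of [6] that induction is obstructed by isolated nodes [12]; here (1.1) removes the obstruction.

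Sections 2 and 3 define the corners and prove the product rules. Section 4 treats exactness, Section 5 the spectrum, and Section 6 the algorithms. The semidefinite programs have size $n^{O(r)}$ for graphs with $n$ nodes, and we make no claim of practicality. We leave open whether a polynomially computable point of the spectrum can be smaller than $\vartheta$ on some graph.

## 2. The Moment Relaxations

Fix $r\ge2$ and $G=(V,E)$, and take variables $y_i$ $(i\in V)$. A monomial is *independent* if the nodes whose variables occur in it form an independent set. An *$r$-functional of $G$* is a linear functional $L$ on the real polynomials of degree at most $r$ such that
$$L(mp^2)\ge0\quad\text{for all monomials $m$ and polynomials $p$ with }\deg m+2\deg p\le r,\tag{2.1}$$
$$L(m)=0\quad\text{for all monomials $m$ that are not independent.}\tag{2.2}$$
Evaluation at a non-negative vector with independent support is an example. Condition (2.1) is preserved when the variables are replaced by linear forms with non-negative coefficients, since a product of such forms is a non-negative combination of monomials.

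Call an $r$-functional *admissible* if
$$L(1)=1\qquad\text{and}\qquad L(y_i^r)\le L(y_i)\quad\text{for all } i\in V.$$
Define the *moment vertex packing body* and its support function by
$$\mathrm{MVP}_r(G):=\{(L(y_i):i\in V):\ L\text{ admissible}\},\qquad \mu_r(G;w):=\max\{w^Tx:\ x\in\mathrm{MVP}_r(G)\}.$$
For the graph without nodes we put $\mu_r=0$.

**(2.3) LEMMA.** *Let $L$ satisfy* (2.1)*, and let $u$ be a linear form with non-negative coefficients. Then:*

(a) $L(u)^r\le L(1)^{r-1}L(u^r)$;

(b) $L(u^j)\le\max\{L(u),L(u^r)\}$ *for* $1\le j\le r$;

(c) $0\le L(m)\le\max_i L(y_i^d)$ *for every monomial $m$ of degree $d$, where $1\le d\le r$.*

*Proof.* Put $c_j:=L(u^j)\ge0$. For $1\le j\le r-1$, the quadratic form $L(u^{j-1}(a+bu)^2)$ in $a,b$ is non-negative. Hence $c_j^2\le c_{j-1}c_{j+1}$. So either $c_1=\cdots=c_{r-1}=0$, or all $c_j$ are positive and $\log c_j$ is convex in $j$. Both (a) and (b) follow.

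For (c), non-negativity is (2.1) with $p=1$. Let $M$ be the maximum of $L$ on monomials of degree $d$; we may assume $M>0$. Among the monomials attaining $M$, choose $m$ with the largest sum of squared exponents. Suppose $m=m'y_iy_j$ with $i\ne j$. By (2.1),
$$M^2\le L(m'y_i^2)\,L(m'y_j^2),$$
so both $m'y_i^2$ and $m'y_j^2$ attain $M$. One of them has a larger sum of squared exponents, a contradiction. Thus $m$ is a power of one variable. ∎

**(2.4) THEOREM.** *The set $\mathrm{MVP}_r(G)$ is a corner, and*
$$\mathrm{VP}(G)\subseteq\mathrm{MVP}_{r+1}(G)\subseteq\mathrm{MVP}_r(G)\subseteq\mathrm{TH}(G).$$

*Proof.* Let $L$ be admissible and put $x_i=L(y_i)$. Lemma (2.3)(a) gives $x_i^r\le L(y_i^r)\le x_i$, so $x_i\le1$. By parts (b) and (c), all monomials have values in $[0,1]$. So the admissible functionals form a compact convex set.

Replacing $y_i$ by $\lambda y_i$ with $0\le\lambda\le1$ preserves admissibility. Evaluation at the incidence vector of an independent set is admissible. Hence $\mathrm{MVP}_r(G)$ is a corner containing $\mathrm{VP}(G)$. By Lemma (2.3)(b), an admissible $(r+1)$-functional restricts to an admissible $r$-functional.

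It remains to show $\mathrm{MVP}_2(G)\subseteq\mathrm{TH}(G)$. By [10, Theorem (3.5)], $\mathrm{TH}(G)$ consists of the vectors $((d^Tv_i)^2:i\in V)$, where $d$ and the $v_i$ are unit vectors and $v_i^Tv_j=0$ for $ij\in E$.

Represent the positive semidefinite form $L(pq)$ on polynomials of degree at most one by vectors, with $d$ corresponding to $1$ and $z_i$ to $y_i$. Then $\|d\|=1$, $d^Tz_i=x_i$, $\|z_i\|^2\le x_i$, and $z_i^Tz_j=0$ for $ij\in E$. Put $v_i=z_i/\|z_i\|$ if $z_i\neq0$. Otherwise let $v_i$ be a unit vector in a new orthogonal direction. Then $(d^Tv_i)^2\ge x_i$ for all $i$, and so $x\in\mathrm{TH}(G)$. ∎

The next theorem is the main tool. Its inequality holds for all $r$-functionals, admissible or not. For $r=2$ the argument resembles the eigenvector equation in [10, Lemma (2.7)].

**(2.5) THEOREM.** *Let $w\ne0$ and $t=\mu_r(G;w)$. Every $r$-functional $L$ of $G$ satisfies*
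$$L\big((w^Ty)^r\big)\le t^{\,r-1}\sum_{i\in V}w_iL(y_i^r).\tag{2.6}$$
*Moreover, there is an admissible $L$ with*
$$L\big((w^Ty)f\big)=t\,L(f)\quad\text{for all $f$ of degree at most }r-1.\tag{2.7}$$

*Proof.* Let $\mathcal H$ be the cone of linear functionals $\Lambda$ on the homogeneous polynomials of degree $r$ that satisfy the following conditions:

- (2.1) holds for homogeneous $p$ with $\deg m+2\deg p=r$;
- (2.2) holds;
- $\Lambda$ vanishes on monomials containing a variable of weight zero.

The proof of Lemma (2.3)(c) applies to $\Lambda$ with $d=r$. So the section of $\mathcal H$ given by $\sum_i w_i\Lambda(y_i^r)=1$ is compact, and this sum vanishes only for $\Lambda=0$. Choose $\Lambda$ in the section maximizing $\Lambda((w^Ty)^r)$. Evaluation at a unit vector in the support of $w$ shows that the maximum is positive. Write it as $\tau^{r-1}$ with $\tau>0$.

Take any $r$-functional, set the variables of weight zero equal to zero, and restrict to degree $r$. The result belongs to $\mathcal H$. Thus (2.6) holds with $\tau$ in place of $t$. If $L$ is admissible and $x_i=L(y_i)$, then
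$$(w^Tx)^r\le L\big((w^Ty)^r\big)\le\tau^{r-1}\,w^Tx.$$
Hence $t\le\tau$.

For the converse, replace one variable $y_i$ by $\lambda y_i$, where $\lambda>0$. This maps $\mathcal H$ to itself. Therefore the resulting value of
$$\Lambda\big((w^Ty)^r\big)-\tau^{r-1}\sum_jw_j\Lambda(y_j^r)$$
is non-positive for all $\lambda>0$, and it vanishes at $\lambda=1$. Differentiating at $\lambda=1$ gives
$$\Lambda\big(y_i(w^Ty)^{r-1}\big)=\tau^{r-1}\Lambda(y_i^r)\tag{2.8}$$
when $w_i>0$. When $w_i=0$, both sides of (2.8) vanish.

Put $y_0:=w^Ty/\tau$, so that $\Lambda(y_0^r)=1/\tau$. For $f$ of degree at most $r$, define
$$L(f):=\tau\,\Lambda\big(y_0^r\,f(y/y_0)\big).$$
The homogenization of $mp^2$ is the product of $m$, a power of $y_0$, and the square of a homogeneous polynomial. Since $y_0$ has non-negative coefficients, $L$ satisfies (2.1). It also satisfies (2.2), and $L(1)=1$. By (2.8), $L(y_i)=L(y_i^r)$. So $L$ is admissible.

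The definition of $y_0$ gives (2.7) with $\tau$ in place of $t$. Taking $f=1$, we obtain $\tau=L(w^Ty)\le t$. Hence $\tau=t$. ∎

## 3. Substitution and Products

We begin with two ways of constructing functionals.

**(3.1) LEMMA.** *If $\phi:G\to H$ is a homomorphism and $x\in\mathrm{MVP}_r(H)$, then $x\circ\phi\in\mathrm{MVP}_r(G)$.*

*Proof.* In an admissible functional for $x$, substitute $y_{\phi(i)}$ for the variable of node $i$ of $G$. Edges are mapped to edges, so (2.2) is preserved. The other conditions are immediate. ∎

**(3.2) LEMMA.** *Let $L_1,\dots,L_s$ satisfy* (2.1) *on disjoint groups of variables. Introduce new variables, each standing for a product of old variables with at most one factor from each group. Then $L_1\otimes\cdots\otimes L_s$ defines a functional on the polynomials of degree at most $r$ in the new variables, and this functional satisfies* (2.1).

*Proof.* A polynomial of degree at most $d$ in the new variables has degree at most $d$ in each old group. So the functional is well defined.

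Let $m$ be a monomial in the new variables, and let $\deg m+2d\le r$. Write $m=m_1\cdots m_s$ according to the groups. Then $\deg m_k\le\deg m$. Hence each form $(p,q)\mapsto L_k(m_kpq)$ is positive semidefinite on the polynomials of degree at most $d$ in the $k$th group. Their tensor product is positive semidefinite, which gives (2.1). ∎

**(3.3) THEOREM.** *Let $F=G[H_i:i\in V]$. Let $w$ be a weighting of $F$, let $w^i$ be its restriction to $H_i$, and put $t_i=\mu_r(H_i;w^i)$. Then*
$$\mu_r(F;w)=\mu_r(G;t).$$

*Proof.* We may assume $w\ne0$. Denote the variables of $F$ by $y_{ij}$, where $j\in V(H_i)$. Put $T:=\mu_r(G;t)$.

(I) Choose admissible functionals for optimal points $x\in\mathrm{MVP}_r(G)$ and $x^i\in\mathrm{MVP}_r(H_i)$, in disjoint variables $y_i$ and $y^i_j$. Let $L$ be their tensor product, with $y_{ij}:=y_i\,y^i_j$. By Lemma (3.2), it satisfies (2.1).

A monomial that is not independent in $F$ has a factor that is not independent in $G$ or in some $H_i$. So (2.2) holds. Also
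$$L(1)=1,\qquad L(y_{ij}^r)\le x_ix^i_j=L(y_{ij}).$$
Thus $L$ is admissible, and $\mu_r(F;w)\ge\sum_ix_it_i=T$.

(II) Let $L$ be an admissible functional of $F$, with $x_{ij}=L(y_{ij})$. Define
$$Y_i:=\frac1{t_i}\sum_jw_{ij}y_{ij}\quad\text{if }t_i>0,$$
and $Y_i:=0$ otherwise. Note that $t_i=0$ only if $w^i=0$.

The map $f\mapsto L(f(Y))$ is an $r$-functional of $G$. Indeed, the $Y_i$ have non-negative coefficients, and for $ii'\in E$ every monomial in $Y_iY_{i'}$ comes from an edge of $F$. Applying (2.6) to $G$ gives
$$L\big((w^Ty)^r\big)=L\big((t^TY)^r\big)\le T^{r-1}\sum_it_iL(Y_i^r).$$
The restriction of $L$ to the variables of $H_i$ is an $r$-functional of $H_i$. Applying (2.6) to $H_i$ gives
$$t_iL(Y_i^r)\le\sum_jw_{ij}L(y_{ij}^r)\le\sum_jw_{ij}x_{ij}.$$
Together with Lemma (2.3)(a), these inequalities yield $(w^Tx)^r\le T^{r-1}w^Tx$. Hence $w^Tx\le T$. ∎

Edgeless and complete graphs are perfect, so $\mu_r=\alpha$ on them by Theorem (2.4). Substituting into these graphs gives the following.

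**(3.4) COROLLARY.** *The value of $\mu_r$ on a disjoint union is the sum of its values on the parts. Its value on a complete join is their maximum.*

**(3.5) THEOREM.** *If $x\in\mathrm{MVP}_r(G)$ and $x'\in\mathrm{MVP}_r(H)$, then $x\otimes x'\in\mathrm{MVP}_r(G*H)$. Moreover,*
$$\mu_r(G*H;w\otimes w')=\mu_r(G[H];w\otimes w')=\mu_r(G;w)\,\mu_r(H;w').$$

*Proof.* Take the tensor product of admissible functionals for $x$ and $x'$, with $y_{ij}:=y_iy'_j$. It is admissible for $G*H$, as in part (I) above. This proves the first assertion, and shows that $\mu_r(G*H;w\otimes w')$ is at least the product.

The graph $G[H]$ is a spanning subgraph of $G*H$. By Lemma (3.1), the first expression is therefore at most the second. The second equals the product by Theorem (3.3). ∎

## 4. Graphs for Which the Relaxation Is Exact

Call $G$ *$r$-exact* if $\mathrm{MVP}_r(G)=\mathrm{VP}(G)$. Equivalently, $\mu_r(G;w)=\alpha(G;w)$ for all $w$. Write $N(i)$ for the set of neighbors of $i$, and $N[i]:=N(i)\cup\{i\}$.

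**(4.1) THEOREM.** *For $r\ge3$ and every graph $G$ with at least one node,*
$$\mu_r(G;w)\le\max_{i\in V}\big\{w_i+\mu_{r-1}(G-N[i];w)\big\}.$$

*Proof.* We may assume $w\ne0$. Let $t$ denote the left-hand side and $s$ the right-hand side. Choose an admissible $L$ satisfying (2.7).

For a node $i$, put $L_i(f):=L(y_if)$. This is an $(r-1)$-functional of $G$, and it vanishes on monomials that contain a neighbor of $i$. The node $i$ is isolated in $G-N(i)$. So Corollary (3.4) gives
$$\mu_{r-1}(G-N(i);w)=w_i+\mu_{r-1}(G-N[i];w)\le s.$$
If $w_i>0$, we apply (2.6) to the restriction of $L_i$ to $G-N(i)$ and obtain
$$L\big(y_i(w^Ty)^{r-1}\big)\le s^{\,r-2}\sum_{j\in V}w_jL\big(y_iy_j^{r-1}\big).$$
Multiply by $w_i$ and sum over $i$. Using (2.7) on both sides, we get
$$t^r\le s^{\,r-2}\,t\sum_{j\in V}w_jL(y_j^{r-1}).$$
By Lemma (2.3)(b), $L(y_j^{r-1})\le L(y_j)$. So the last sum is at most $L(w^Ty)=t$. Thus $t^{r-2}\le s^{r-2}$, and $t\le s$ because $r\ge3$. ∎

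**(4.2) THEOREM.**

(a) *Perfect graphs are $2$-exact, and $r$-exact graphs are $(r+1)$-exact.*

(b) *The class of $r$-exact graphs is closed under taking induced subgraphs and under substitution.*

(c) *If $r\ge3$ and $G-N[i]$ is $(r-1)$-exact for every node $i$, then $G$ is $r$-exact.*

(d) *If $\alpha(G)<r$, then $G$ is $r$-exact.*

*Proof.* Part (a) follows from Theorem (2.4).

An admissible functional of an induced subgraph extends to $G$ by setting the remaining variables equal to zero. This proves the first half of (b). The second half holds because both $\alpha$ and $\mu_r$ satisfy (1.1).

Under the hypothesis of (c), the right-hand side in Theorem (4.1) equals $\alpha(G;w)$.

Part (d) follows by induction on $r$. For $r=2$ the graph is complete. For $r\ge3$ we use (c) and the inequality $\alpha(G-N[i])\le\alpha(G)-1$. ∎

A graph is *$h$-perfect* if $\mathrm{VP}(G)$ is described by the non-negativity, clique, and odd circuit constraints. In [10], such graphs are handled by intersecting $\mathrm{TH}(G)$ with the polytope of odd circuit constraints. The corner $\mathrm{MVP}_3(G)$ lies inside that intersection.

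**(4.3) COROLLARY.** *Every point of $\mathrm{MVP}_3(G)$ satisfies all clique and odd circuit constraints. Every graph obtained from $h$-perfect graphs by repeated substitution is $3$-exact.*

*Proof.* The clique constraints hold on $\mathrm{TH}(G)$. An odd circuit $C$ is $3$-exact by Theorem (4.2)(c), since $C-N[i]$ is a path or has no nodes. If $C$ is a subgraph of $G$, induced or not, Lemma (3.1) shows that every point of $\mathrm{MVP}_3(G)$ restricts to a point of $\mathrm{VP}(C)$. So $h$-perfect graphs are $3$-exact, and Theorem (4.2)(b) finishes the proof. ∎

There is also a consequence for Lasserre's hierarchy. Its $r$th level consists of the vectors $(L(y_i))$ for which $L$ is a functional on the polynomials of degree at most $2r$ such that $L(1)=1$, $L$ is non-negative on squares, and $L$ vanishes on the multiples of $y_i^2-y_i$ and of $y_iy_j$ $(ij\in E)$. The general bound says that level $\alpha(G)$ is exact [15].

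**(4.4) COROLLARY.** *The $r$th level of Lasserre's hierarchy equals $\mathrm{VP}(G)$ for every $r$-exact graph $G$. In particular, for every graph $H$ with at least one node, level $\alpha(H)+1$ is exact for all lexicographic powers of $H$.*

*Proof.* Such a functional has $L(mp^2)=L((mp)^2)\ge0$ whenever $\deg m+2\deg p\le r$. Also $L(y_i^r)=L(y_i)$. Hence its restriction to degree at most $r$ is admissible, and the $r$th level is contained in $\mathrm{MVP}_r(G)$. The second assertion follows from Theorem (4.2)(b) and (d). ∎

For the $k$th lexicographic power of the pentagon, this replaces the level $2^k$ by $3$.

No fixed $r$ is exact for all graphs. The following proof is the parity argument of Grigoriev [8] and Schoenebeck [23], which we include to have explicit parameters.

**(4.5) PROPOSITION.** *Let $n=6r+1$. There is a graph $T$ with $n2^{n-2}$ nodes such that $\alpha(T)\le n-1$ and $2^{2-n}\mathbf 1\in\mathrm{MVP}_r(T)$.*

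*Proof.* Give the vertices $v$ of $K_n$ signs $b_v$ whose product is $-1$. For a set $U$ of vertices, let $\delta(U)$ be the set of edges leaving $U$, and put $b(U):=\prod_{v\in U}b_v$.

The nodes of $T$ are the pairs $(v,\sigma)$, where $\sigma:\delta(v)\to\{\pm1\}$ has product $b_v$. Two nodes are adjacent if their assignments disagree on a common edge. An independent set of size $n$ would assign signs to all edges of $K_n$ with product $b_v$ at each $v$. Multiplying over $v$ gives $1=-1$. Hence $\alpha(T)\le n-1$.

Consider the real functions on $\{\pm1\}^{E(K_n)}$. They have as a basis the products $\chi_A$ of the coordinates in $A\subseteq E(K_n)$. Define a linear functional $\lambda$ by
$$\lambda(\chi_A):=\begin{cases}b(U)&\text{if }A=\delta(U)\text{ with }|U|\le2r,\\ 0&\text{otherwise.}\end{cases}$$
The set $U$ is unique when it exists, because $n>4r$.

Call $A$ *small* if at most $r$ vertices cover all its edges. For small sets write $A\approx B$ if $A\triangle B=\delta(U)$ with $|U|\le2r$. Suppose $A\approx B$ and $B\approx C$, by means of $U$ and $U'$. Then $A\triangle C=\delta(W)$, where $W=U\triangle U'$ has at most $4r$ elements. This complete bipartite graph is covered by at most $2r$ vertices, and any cover contains one of its sides. Since $n-|W|>2r$, we have $|W|\le2r$.

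Thus $\approx$ is an equivalence relation. Since $b(W)=b(U)b(U')$, the matrix $(\lambda(\chi_A\chi_B))$ indexed by the small sets is block diagonal, with blocks of the form $zz^T$ for sign vectors $z$. Therefore $\lambda(g^2)\ge0$ for every linear combination $g$ of the $\chi_A$ with $A$ small.

Now substitute for $y_{(v,\sigma)}$ the indicator function
$$\prod_{e\in\delta(v)}\tfrac12\big(1+\sigma(e)\chi_{\{e\}}\big),$$
and apply $\lambda$. Call the resulting functional $L$. Indicators of adjacent nodes have product zero, which gives (2.2). As functions, $mp^2=(mp)^2$, and $mp$ involves only small sets. This gives (2.1). Finally, $L(1)=1$, and
$$L\big(y_{(v,\sigma)}^r\big)=L\big(y_{(v,\sigma)}\big)=2^{1-n}(1+b_v^2)=2^{2-n},$$
since the only cuts contained in $\delta(v)$ are $\emptyset$ and $\delta(v)$. ∎

## 5. Antiblockers and the Asymptotic Spectrum

Taking antiblockers in Theorem (2.4), applied to $\bar G$, gives
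$$\mathrm{TH}(G)\subseteq\mathrm{AB}(\mathrm{MVP}_2(\bar G))\subseteq\mathrm{AB}(\mathrm{MVP}_3(\bar G))\subseteq\cdots\subseteq\mathrm{FVP}(G).\tag{5.1}$$
Let $\eta_r(G)$ be the maximum of $\mathbf 1^Tw$ over $\mathrm{AB}(\mathrm{MVP}_r(\bar G))$, with value $0$ for the graph without nodes. For all other graphs, antiblocking duality gives
$$\eta_r(G)=\max\{\mathbf 1^Tw:\ w\ge0,\ \mu_r(\bar G;w)\le1\},\tag{5.2}$$
$$\eta_r(G)=\min\{t>0:\ t^{-1}\mathbf 1\in\mathrm{MVP}_r(\bar G)\}.\tag{5.3}$$

**(5.4) THEOREM.** *For every $r\ge2$, the function $\eta_r$ belongs to the asymptotic spectrum of graphs.*

*Proof.* Clearly $\eta_r(K_1)=1$. Monotonicity (1.5) follows from (5.3) and Lemma (3.1).

The complement of $G+H$ is the complete join of $\bar G$ and $\bar H$. By Corollary (3.4), the constraint in (5.2) splits into one constraint for each part. Hence $\eta_r$ is additive.

The complement of $G\boxtimes H$ is $\bar G*\bar H$. The first assertion of Theorem (3.5), with (5.3), gives
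$$\eta_r(G\boxtimes H)\le\eta_r(G)\eta_r(H).$$
If $w$ and $w'$ are optimal in (5.2) for $G$ and $H$, the second assertion shows that $w\otimes w'$ is feasible for $G\boxtimes H$. This gives the reverse inequality. ∎

**(5.5) THEOREM.** *We have $\vartheta\le\eta_r\le\eta_{r+1}\le\alpha^*$. The equality $\eta_r(G)=\alpha^*(G)$ holds whenever $\bar G$ is $r$-exact, and in particular whenever $G$ is $K_r$-free. For every $r$ there is a graph $G$ with*
$$\eta_r(G)<\eta_{6r+1}(G)=\alpha^*(G).$$

*Proof.* The inequalities follow from (5.1). If $\bar G$ is $r$-exact, then $\mathrm{AB}(\mathrm{MVP}_r(\bar G))=\mathrm{FVP}(G)$. This applies to $K_r$-free graphs by Theorem (4.2)(d).

For the last assertion, take $n$ and $T$ from Proposition (4.5), and put $G=\bar T$. Then $\eta_r(G)\le2^{n-2}$ by (5.3). The graph $G$ is $K_n$-free, so $(n-1)^{-1}\mathbf 1\in\mathrm{FVP}(G)$, and
$$\eta_n(G)=\alpha^*(G)\ge\frac n{n-1}\,2^{n-2}.\qquad∎$$

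The points $\eta_r$ cannot all be obtained by interpolating between finitely many others. Given spectral points $\varphi_1,\dots,\varphi_s$ and non-negative weights $\theta_j$ of sum one, Vrana's construction [26] produces a spectral point $\varphi$. We need only the following property of it:
$$\varphi(G)\le\prod_j\varphi_j(G)^{\theta_j}\quad\text{for all }G.\tag{5.6}$$
This holds because $\log\varphi(G)$ is the maximum, over probability distributions on $V(G)$, of the weighted average of functions whose individual maxima are the $\log\varphi_j(G)$.

**(5.7) COROLLARY.** *Let $\varphi_1,\dots,\varphi_s$ be any points of the spectrum. For all sufficiently large $r$, the point $\eta_r$ is not an interpolation of them.*

*Proof.* Every spectral point is at most $\alpha^*$ [27]. For each $\varphi_j\ne\alpha^*$, choose $G_j$ with $\varphi_j(G_j)<\alpha^*(G_j)$. Let $r$ exceed the clique numbers of all these graphs, so that $\eta_r(G_j)=\alpha^*(G_j)$. If $\eta_r$ were an interpolation, (5.6) would force $\theta_j=0$ for every such $j$. Then $\eta_r=\alpha^*$, contrary to Theorem (5.5). ∎

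A similar argument separates our points from those of [20]. The parameter $\alpha^*$ is not monotone under entanglement-assisted maps [16, Theorem 22]. This failure is witnessed by two graphs, and $\eta_r$ agrees with $\alpha^*$ on both when $r$ is large. So for large $r$, the point $\eta_r$ lies outside the entanglement-assisted spectrum.

## 6. Optimization over $\mathrm{MVP}_r(G)$ and Its Antiblocker

In the *weak optimization problem* for a convex body $K$, we are given a rational vector $c$ and a rational $\varepsilon>0$. We must find a rational point within distance $\varepsilon$ of $K$ whose objective value is at least $\max_{x\in K}c^Tx-\varepsilon$.

We use the following consequence of the ellipsoid method [9, 11]. Suppose that a ball inside $K$ and a ball containing $K$ are given. Suppose also that, for a rational point $z$ and a rational $\delta>0$, we can in polynomial time either assert that $z$ is within $\delta$ of $K$ or find a valid linear inequality that $z$ violates. Then weak optimization over $K$ takes time polynomial in the dimension and in the encoding lengths of the data, including the two balls.

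The output may be taken to lie in $K$. Indeed, if the inner ball has center $z_0$ and radius $\rho$, and $z$ is within $\delta$ of $K$, then $(\rho z+\delta z_0)/(\rho+\delta)\in K$.

**(6.1) THEOREM.** *Fix $r\ge2$. Given $G$, a rational vector $c$, and a rational $\varepsilon>0$, one can find in polynomial time a rational $x\in\mathrm{MVP}_r(G)$ for which $c^Tx$ is within $\varepsilon$ of the maximum.*

*Proof.* Use as coordinates the values of $L$ on the independent monomials of degrees $1,\dots,r$. There are polynomially many. By the proof of Theorem (2.4), the set $Q$ of admissible functionals lies in the unit cube.

For an independent monomial $m$ of degree at most $r$, let $M_m(L)$ be the matrix $(L(mqq'))$. Its rows and columns are indexed by the monomials $q$ for which $\deg m+2\deg q\le r$ and $mq$ is independent. The omitted rows would be zero by (2.2). Thus $Q$ is defined by requiring all $M_m(L)$ to be positive semidefinite, together with $L(y_i^r)\le L(y_i)$. Gaussian elimination tests these conditions and produces a violated linear inequality when one of them fails.

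It remains to find a ball inside $Q$. Let $Z$ be the set of vectors whose support is an independent set of size at most $r$, and whose non-zero entries belong to
$$\Big\{\frac1{r+2},\dots,\frac{r+1}{r+2}\Big\}.$$
This set has polynomial size. Let $L_0$ be the average of the evaluations at its points. Then $L_0$ is admissible, and $L_0(y_i^r)<L_0(y_i)$ for every $i$.

We claim that every $M_m(L_0)$ is positive definite. Let $p$ be a non-zero combination of the monomials indexing it. Choose a monomial occurring in $mp$, and let $S$ be its support. Then $S$ is independent and $|S|\le r$. Setting the variables outside $S$ equal to zero in $mp$ leaves a non-zero polynomial of degree at most $r$. Such a polynomial cannot vanish on a grid with $r+1$ values in each coordinate. So $m(z)p(z)\ne0$ for some $z\in Z$, and $L_0(mp^2)>0$.

The matrices $M_m(L_0)$ have polynomial order, and their entries have polynomial encoding length. The least eigenvalue of a positive definite matrix $M$ of order $k$ is at least $\det M/(\operatorname{tr}M)^{k-1}$. We can therefore compute a positive rational $\rho$ of polynomial encoding length such that the ball of radius $\rho$ about $L_0$ lies in $Q$. The theorem follows by optimizing $\sum_ic_iL(y_i)$ over $Q$. ∎

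**(6.2) THEOREM.** *For fixed $r\ge2$, the weak optimization problem for $\mathrm{AB}(\mathrm{MVP}_r(G))$ can be solved in polynomial time.*

*Proof.* This corner lies in the unit cube and contains the simplex $\{w\ge0:\mathbf 1^Tw\le1\}$. So the required balls are known.

Let $w$ be a rational point. If it lies outside the cube, an inequality of the cube separates it. Otherwise, use Theorem (6.1) to find $x\in\mathrm{MVP}_r(G)$ with $w^Tx\ge\mu_r(G;w)-\delta/|V|$.

If $w^Tx>1$, then $x^Tz\le1$ is a valid inequality violated by $z=w$. If $w^Tx\le1$, then $w/(1+\delta/|V|)$ belongs to the antiblocker and is within $\delta$ of $w$. ∎

Theorem (1.3) now follows from Theorems (2.4), (3.3), (3.5), (4.2), (6.1), and (6.2). Theorem (1.6) follows from Theorems (5.4), (5.5), and (6.2).

**(6.3) COROLLARY.** *For fixed $r$, a maximum weight independent set in an $r$-exact graph with rational weights can be found in polynomial time. No decomposition of the graph is needed.*

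*Proof.* Clear the denominators of the weights. By Theorem (4.2)(b), every induced subgraph $H$ is $r$-exact. So Theorem (6.1), with $\varepsilon<1/2$, determines the integer $\alpha(H;w)$.

Choose a node $i$. If deleting $i$ preserves the optimum, delete it. Otherwise put $i$ into the independent set and delete $N[i]$. Repeating this step finds an optimal set. ∎
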